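# When Is Learning Needed for LTI Stabilization of Reaction-Diffusion PDEs with Input Delay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepONet implementations of delay-compensated backstepping produce a new controller for each reactivity function of a reaction-diffusion PDE. We ask whether this dependence on the plant can be removed when the delay is known, the state is measured, and the controller may be any causal linear time-invariant (LTI) system. For finitely many plants with pairwise different unstable spectra, we give an exact criterion: a common controller exists for each delay if and only if the solutions of their Sturm–Liouville initial value problems are linearly independent at one frequency. Every finite training set from the Chebyshev benchmark of Wang, Diagne and Krstić passes this test, but there are sets of six plants that fail it. One finite-dimensional compensator also stabilizes any bounded line segment of reactivities, or a suitable arbitrarily small perturbation of any compact family. In contrast, on a square of unstable plants with two reaction zones, every LTI controller stabilizes a fraction that is exponentially small in the delay, although a random training set of any size almost surely has a common compensator. The lower bounds rest on a quantitative form of a theorem of Cartan. The constructions give no bounds on compensator order or overshoot.

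## I. Introduction

Wang, Diagne and Krstić [1] stabilize a reaction-diffusion PDE with input delay by learning an operator from the reactivity $\lambda$ to the controller. The greatest possible simplification of such an operator is to make it constant. We study when this can be done with LTI controllers.

### A. Stabilization of one plant and of several plants

For known $\lambda$, any input delay can be compensated by backstepping [2] or by a predictor for finitely many modes [3], [4]. These designs depend on a model of the plant.

Simultaneous stabilization has mostly been studied for rational plants. The problem for two plants reduces to parity interlacing [5], [6]. A generic collection has a common controller if its size does not exceed the larger of the input and output dimensions [7]. Three scalar plants already lead to unsolved problems in function theory [8], [9], and segments of plants are treated by analytic interpolation under additional conditions [10].

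Families of reaction-diffusion plants have infinitely many outputs, but the PDE constrains these outputs, so genericity results do not settle the question.

### B. Machine learning of model-based and delay-compensating designs

Neural approximation of backstepping kernels was introduced in [11] and extended in [1] to a cascade of a Goursat kernel and a predictor kernel. Later work approximates only the gain [12] or a nonlinear predictor [13]. These papers show that sufficiently accurate learning stabilizes. Lower bounds for operator learning, such as [14], concern approximation error. They do not say whether a stabilizing controller must depend on the plant at all.

### C. Contribution of the paper

We prove the following results under full-state measurement. Controllers may depend on the delay $D$ and on the family of plants.

- **Families that need one controller.** For every $D$, one chain of first-order filters stabilizes any bounded segment of reactivities (Theorem 1). The same holds for any compact family in $C^r$ after a suitable arbitrarily small $C^r$ perturbation (Theorem 2).
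- **An exact criterion.** For finite families with pairwise different unstable spectra, stabilizability at every delay is equivalent to a linear independence condition (Theorem 3).
- **A family that needs exponentially many controllers.** A square of unstable two-zone plants requires $e^{\Theta(D)}$ LTI controllers, regardless of their order or memory. Yet almost every finite sample from it requires only one (Theorem 4).

To our knowledge, these results are new. Several of their ingredients are borrowed. Taking a logarithm modulo an ideal comes from the theory of stable rank [15], [16]. Generating polynomials in an unknown parameter is familiar in ensemble control [17]. The sufficiency of a rank condition is in the spirit of [6], [7].

Necessity uses the Wronskian method of Cartan [18], recently developed further in [19]. We need an estimate with polynomial growth up to the boundary and with variable coefficients, and we prove it in full.

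***Organization of paper.*** Section II defines the controllers and their characteristic functions. Section III constructs common compensators. Section IV proves the obstruction and the criterion. Section V treats training sets and the two-zone family, and Section VI concludes.

## II. Backstepping and the Closed-Loop Characteristic Function

Consider the plant of [1],
$$
u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U(t-D), \tag{1}
$$
with real $\lambda\in C^1[0,1]$ and actuator state $v(x,t)=U(t+D(x-1))$. We write $\langle g,f\rangle=\int_0^1gf\,dx$ and $\mathbb C_+=\{\operatorname{Re}s>0\}$. Positive constants $C,c$ may change from line to line.

Let $\varphi_\lambda(x,s)$ solve
$$
\varphi''+\lambda\varphi=s\varphi,\qquad \varphi(0)=0,\qquad \varphi'(0)=1. \tag{2}
$$
It is entire in $s$. The zeros of $\varphi_\lambda(1,\cdot)$ are real and simple. They are the open-loop eigenvalues, and $\mu(\lambda)$ denotes the largest one.

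We call $\{\lambda_1,\dots,\lambda_p\}$ **independent** if the functions $\varphi_{\lambda_i}(\cdot,s)$ are linearly independent for at least one $s\in\mathbb C$. Otherwise the set is **dependent**.

Normalize by the heat equation:
$$
\chi(s)=\frac{\sinh\sqrt s}{\sqrt s},\qquad \psi_\lambda=\frac{\varphi_\lambda}{\chi},\qquad m_\lambda(s)=\psi_\lambda(1,s).
$$
The backstepping transformation $w=u-\int_0^xk(x,y)u(y)\,dy$ maps the PDE in (1) to $w_t=w_{xx}$. Its inverse is $u=w+\int_0^xl(x,y)w(y)\,dy$ [20]. The successive approximation series for $k$ and $l$ show that both kernels are bounded and Lipschitz in $\lambda$, in supremum norms, on bounded sets. Applying the transformations to $e^{st}\psi_\lambda$ gives
$$
\psi_\lambda(x,s)=\psi_0(x,s)+\int_0^xl(x,y)\psi_0(y,s)\,dy,\qquad
m_\lambda=1+\langle k(1,\cdot),\psi_\lambda\rangle. \tag{3}
$$

**Lemma 1** ***[bounds on the normalized solution].*** *Uniformly for $\|\lambda\|_\infty,\|\tilde\lambda\|_\infty\le B$ and $\operatorname{Re}s\ge-1$,*
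$$
\|\psi_\lambda\|_\infty\le C,\qquad \|\psi_{\tilde\lambda}-\psi_\lambda\|_\infty\le C\|\tilde\lambda-\lambda\|_\infty,
$$
*and $\|\psi_\lambda\|_{L^2}+|m_\lambda-1|\to0$ as $|s|\to\infty$.*

*Proof.* Use (3) and $|\psi_0(x,s)|\le Ce^{-(1-x)\operatorname{Re}\sqrt s}$. ∎

A **controller** is a relation
$$
d(s)\hat U(s)=\langle n(s),\hat u(\cdot,s)\rangle,
$$
where $d:\mathbb C_+\to\mathbb C$ and $n:\mathbb C_+\to C[0,1]^*$ are holomorphic. We impose causality by requiring that, on some right half-plane, $d$ has no zeros and $n/d$ is bounded. This class includes the exact and learned laws of [1], finite-dimensional compensators, and laws with integrable memory kernels in $u$ and $U$.

The characteristic function of the closed loop is
$$
\Delta_\lambda(s)=d(s)m_\lambda(s)-e^{-sD}\langle n(s),\psi_\lambda(\cdot,s)\rangle. \tag{4}
$$
A zero $s$ yields the closed-loop solution $u=e^{st}\psi_\lambda$, $U=e^{s(t+D)}m_\lambda(s)$. We say that the controller **spectrally stabilizes** $\lambda$ if $\Delta_\lambda$ has no zero in $\mathbb C_+$. Our lower bounds assume only this property.

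Our constructions use the special form
$$
\dot X_j=-X_j+X_{j+1}+\langle g_j,u\rangle\quad(1\le j\le\nu),\qquad X_{\nu+1}=0,\qquad U=X_1, \tag{5}
$$
with real $g_j\in L^2(0,1)$. We call (5) a **compensator**. It has $d=1$ and $n=\sum_j(s+1)^{-j}g_j$. It **stabilizes** $\lambda$ if $\Delta_\lambda$ has no zero in $\operatorname{Re}s\ge0$. This gives exponential stability in the norm of [1], augmented by $X$.

**Proposition 1** ***[exponential stability].*** *Suppose that a compensator stabilizes $\lambda$, and let*
$$
\Phi=\|u\|_{L^2}^2+\|v\|_{H^1}^2+|X|^2.
$$
*There are $c_1,c_2>0$ such that $\Phi(t)\le c_2e^{-c_1t}\Phi(0)$ for all initial data with $\Phi(0)<\infty$ and $v(1,0)=X_1(0)$.*

*Proof.* See Appendix A. ∎

## III. Stabilization by a Single Compensator

### A. Approximation of zero-free characteristic functions

Fix $D>0$ and a compact set $\Lambda\subset C^1[0,1]$. Put $\mathbb H=\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. Let $\mathcal B$ be the Banach algebra of continuous functions on $\Lambda\times\mathbb H$ that are holomorphic in $s\in\mathbb C_+$, with the supremum norm.

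The functions independent of $\lambda$ form a copy $\mathcal A$ of the disc algebra, in which polynomials in $(s+1)^{-1}$ are dense. By partitions of unity, $\mathcal A$ and $C(\Lambda)$ generate $\mathcal B$. Hence the characters of $\mathcal B$ are the point evaluations.

Set $f^*(\lambda,s)=\overline{f(\lambda,\bar s)}$, and call $f$ *real* if $f=f^*$. Approximants of a real function can be made real by the map $f\mapsto(f+f^*)/2$.

For an interval $J\subset(0,1)$, let $\mathcal M_J\subset\mathcal B$ be the closed span of the functions $h\langle g,\psi_\lambda\rangle$, with $h\in\mathcal A$ and $g\in L^2(J)$. Write $\mathcal M=\mathcal M_{(0,1)}$. By Lemma 1, $m\in\mathcal B$ equals $1$ at $s=\infty$, while every $N\in\mathcal M$ vanishes there. In particular, $e^{-sD}N\in\mathcal B$.

For each integer $j_0\ge0$ and $N\in\mathcal M$, we have $(R/(s+R))^{j_0}N\to N$ as $R\to\infty$. Therefore
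$$
\mathcal M_J=\overline{\operatorname{span}}\{(s+1)^{-j}\langle g,\psi_\lambda\rangle:\ j\ge j_0,\ g\in C_c^\infty(J)\}. \tag{6}
$$

**Lemma 2** ***[realization].*** *If $N\in\mathcal M_J$ is real and $m-e^{-sD}N$ has no zero on $\Lambda\times\mathbb H$, then one compensator, with all $g_j$ supported in $J$, stabilizes every $\lambda\in\Lambda$.*

*Proof.* Approximate $N$ by a real finite sum from (6), with $j_0=1$ and error less than $\min|m-e^{-sD}N|$. ∎

**Lemma 3** ***[logarithm modulo an ideal].*** *Let $\mathcal I=\mathcal I^*$ be an ideal of $\mathcal B$ whose elements vanish at $s=\infty$. Let $Z$ be its set of common zeros. If $f\in\mathcal B$ is real and $\operatorname{Re}f>0$ on $Z$, then $f-e^{-sD}N$ has no zeros for some real $N\in\mathcal I$.*

*Proof.* The closed ideal $\mathcal J=\overline{e^{-sD}\mathcal I}$ also has common zero set $Z$. Thus the characters of $\mathcal B/\mathcal J$ are the evaluations on $Z$.

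For large $\rho>0$, we have $\max_Z|1-f/\rho|<1$. By the spectral radius formula, the series
$$
\log\rho-\sum_{j\ge1}\frac{(1-f/\rho)^j}{j}
$$
converges in $\mathcal B/\mathcal J$ to a logarithm of $f$. The sum is fixed by $*$, so it has a real representative $h\in\mathcal B$. Then $f-e^h\in\mathcal J$. Choose a real $N\in\mathcal I$ such that $\|f-e^h-e^{-sD}N\|<\min|e^h|$. ∎

### B. Families with a common compensator

**Theorem 1** ***[line segments].*** *Let $\lambda_*,\eta\in C^1[0,1]$, and let $J$ be a nonempty open interval on which $\eta$ has no zeros. For all $D,B>0$, one compensator, with all $g_j$ supported in $J$, stabilizes every reactivity $\lambda_*+\theta\eta$ with $|\theta|\le B$.*

*Proof.* For $g\in C_c^\infty(J)$, equation (2) gives
$$
\theta\langle\eta g,\psi_\lambda\rangle=\langle(s-\lambda_*)g-g'',\psi_\lambda\rangle. \tag{7}
$$
After multiplication by $(s+1)^{-j}$ with $j\ge1$, the right side belongs to $\mathcal M_J$. The functions $\eta g$ are dense in $L^2(J)$, so (6) gives $\theta\mathcal M_J\subset\mathcal M_J$. By the Weierstrass theorem, $\mathcal M_J$ is an ideal of $\mathcal B$.

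A nonzero solution of the ODE in (2) cannot vanish on $J$. Hence the common zeros of $\mathcal M_J$ lie at $s=\infty$, where $m=1$. Apply Lemma 3 with $f=m$, and then Lemma 2. ∎

In particular, an unknown constant reactivity with a known bound requires neither learning nor adaptation, whatever the delay. Identity (7) explains why: a fixed linear operation on the measured state multiplies a signal by the unknown parameter.

A small perturbation of the plants makes further multiplications available.

**Theorem 2** ***[perturbed compact families].*** *Let $r\ge1$ be an integer, let $\Lambda\subset C^r[0,1]$ be compact, and let $D,\varepsilon>0$. There is a continuous map $\lambda\mapsto\tilde\lambda$ on $\Lambda$, with $\|\tilde\lambda-\lambda\|_{C^r}<\varepsilon$, such that one compensator stabilizes every $\tilde\lambda$.*

*Proof.* See Appendix B. ∎

**Proposition 2** ***[independent finite sets].*** *For each $D>0$, every independent set $\Lambda=\{\lambda_1,\dots,\lambda_p\}$ is stabilized by one compensator.*

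*Proof.* By independence and analyticity, there are real $g_1,\dots,g_p\in L^2$ such that
$$
V(s)=\det[\langle g_j,\psi_{\lambda_i}\rangle]_{i,j}\not\equiv0.
$$
The function $V$ is real, is holomorphic for $\operatorname{Re}s>-1$, and vanishes at infinity. Cramer's rule shows that the ideal $\mathcal I=V\mathcal B$ is contained in $\mathcal M$.

To handle the zeros of $V$, we use the function $y=1/((s+1)\chi)$, which is the same for all plants. It belongs to $\mathcal M$. Indeed, $\psi_\lambda'(0,s)=1/\chi$ and $\|\psi_\lambda''\|_\infty\le C|s+1|$, so
$$
\frac{2}{\epsilon^2(s+1)}\int_0^\epsilon\psi_\lambda\,dx=y+O(\epsilon)
$$
uniformly on $\Lambda\times\mathbb H$.

Choose $R$ such that $\operatorname{Re}m>0$ for $|s|\ge R$. Let $P$ be the real monic polynomial whose zeros, with multiplicity, are those of $V$ in $\{\operatorname{Re}s\ge0,\ |s|<R\}$. The function $yV/P$ is nonzero at these points and vanishes at all other zeros of $V$ in $\mathbb H$.

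By interpolation, there is a real polynomial $h$ in $(s+1)^{-1}$ such that $N_0=hyV/P\in\mathcal M$ satisfies $e^{-sD}N_0=-1-\max|m|$ at the zeros of $P$. Then $f=m-e^{-sD}N_0$ has positive real part at every common zero of $\mathcal I$. Lemma 3 provides $N\in\mathcal I$, and Lemma 2 applies to $N_0+N$. ∎

## IV. Limits of Stabilization by a Single Controller

By (4), a linear relation among the functions $\psi_{\lambda_i}$ passes to their characteristic functions. The next lemma restricts zero-free functions that satisfy such a relation.

**Lemma 4** ***[Cartan-type estimate up to the boundary].*** *Let $p\ge2$ and $K\ge1$. Let $c_i,f_i$, $1\le i\le p$, be holomorphic in the unit disc $\mathbb D$. Suppose that the $f_i$ have no zeros and*
$$
\sum_{i=1}^pc_if_i=0,\qquad |c_i|\le1,\qquad \max_{|z|\le1/2}|c_i(z)|\ge e^{-K}.
$$
*Then there is a pair $i\ne j$ such that*
$$
\left|\frac{f_i'}{f_i}-\frac{f_j'}{f_j}\right|\le C\left(\frac K{1-|z|}\right)^\beta\quad\text{throughout }\mathbb D,
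$$
*where $\beta=7^{p-1}$ and $C$ depends only on $p$.*

*Proof.* See Appendix C. ∎

The delay turns this polynomial bound into an exponentially small one. Write $\psi_i,m_i,\Delta_i$ for the functions associated with $\lambda_i$, and let $E=\{s:|s-1|\le|s+1|/2\}$.

**Proposition 3** ***[a relation forces nearly shared eigenvalues].*** *Let $\|\lambda_i\|_\infty\le B$ and $K,D\ge1$. Suppose that $\sum_{i=1}^pc_i\psi_i=0$, where the $c_i$ are holomorphic in $\mathbb C_+$, $|c_i|\le1$, and $\max_E|c_i|\ge e^{-K}$. If one controller spectrally stabilizes all $\lambda_i$, then there is a pair $i\ne j$ such that*
$$
|m_i'(\mu)m_j(\mu)-m_i(\mu)m_j'(\mu)|\le C(KD)^\beta e^{-\mu D} \tag{8}
$$
*at every positive eigenvalue $\mu$ of either plant. The constant $C$ depends only on $p$ and $B$.*

*Proof.* We have $\sum c_i\Delta_i=0$. Apply Lemma 4 in the variable $z=(s-1)/(s+1)$, for which
$$
\frac1{1-|z|}\le\frac{|s+1|^2}{2\operatorname{Re}s},\qquad\left|\frac{dz}{ds}\right|\le2.
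$$
For the resulting pair, define the holomorphic function
$$
\Omega=m_i'm_j-m_im_j'-m_im_j\left(\frac{\Delta_i'}{\Delta_i}-\frac{\Delta_j'}{\Delta_j}\right).
$$
Lemma 1 and Cauchy's estimate bound $m_i$ and $m_i'$ on $\mathbb C_+$. Hence
$$
|\Omega(s)|\le C(KD)^\beta|s+1|^{2\beta},\qquad\operatorname{Re}s\ge1/D. \tag{9}
$$

On a half-plane far enough to the right, causality gives $\Delta_i=dm_i(1-e^{-sD}h_i)$, where $h_i=\langle n/d,\psi_i\rangle/m_i$ and its derivative are bounded. There,
$$
\Omega=-m_im_j\frac d{ds}\log\frac{1-e^{-sD}h_i}{1-e^{-sD}h_j},
$$
so $e^{sD}\Omega$ is bounded on that half-plane. This bound may depend on the controller. Together with (9), it shows that $e^{sD}(s+1)^{-2\beta}\Omega$ is bounded on $\operatorname{Re}s\ge1/D$.

The maximum principle for bounded functions on a half-plane now bounds this function by its supremum on $\operatorname{Re}s=1/D$. By (9), that supremum is at most $C(KD)^\beta$, independently of the controller.

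At an eigenvalue of either plant, $m_im_j=0$ and $\mu\le B$. This proves (8) for $\mu\ge1/D$. For $0<\mu<1/D$, it holds because its left side is bounded. ∎

**Theorem 3** ***[main result: criterion for a common controller].*** *Let $\lambda_1,\dots,\lambda_p\in C^1[0,1]$ have pairwise different sets of positive eigenvalues. The following are equivalent.*

1. *The set $\{\lambda_1,\dots,\lambda_p\}$ is independent.*
2. *For every $D>0$, one compensator (5) stabilizes all $p$ plants.*
3. *For arbitrarily large $D$, one controller spectrally stabilizes all $p$ plants.*

*Proof.* Proposition 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

Suppose the set is dependent. After passing to a subset, assume that it is minimally dependent, so $p\ge2$. Choose $g_1,\dots,g_{p-1}$ with $\det[\langle g_j,\psi_i\rangle]_{i,j<p}\not\equiv0$. Let $c_i$ be the signed maximal minors of the $(p-1)\times p$ matrix $[\langle g_j,\psi_i\rangle]$.

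For every $g\in L^2$, the sum $\sum c_i\langle g,\psi_i\rangle$ is a determinant with dependent columns. Thus $\sum c_i\psi_i=0$. The $c_i$ are bounded, and $c_p\not\equiv0$. After discarding identically zero coefficients and rescaling, Proposition 3 applies with a fixed $K$.

Each pair of plants has a positive eigenvalue $\mu$ belonging to exactly one of them. Since the zero is simple, the left side of (8) is a positive number independent of $D$. There are finitely many pairs, so (8) fails for all of them when $D$ is large. This excludes statement 3. ∎

The spectral hypothesis cannot simply be omitted. Subtracting a large constant from all members of a dependent set gives a dependent set of stable plants.

## V. Training Sets and the Two-Zone Family

### A. The Chebyshev benchmark

The networks in [1] are trained on the reactivities
$$
\lambda_\Gamma(x)=10.2+2\cos(\Gamma\arccos x),\qquad\Gamma\in[5,10].
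$$

**Proposition 4** ***[benchmark training sets].*** *Every finite subset of this family is independent. Hence, for each $D>0$, it is stabilized by one compensator.*

*Proof.* The function $\lambda_\Gamma$ extends analytically to $(-1,\infty)$ and equals $10.2+2\cosh(\Gamma\operatorname{arcosh}x)$ for $x\ge1$. The solutions $\varphi_{\lambda_\Gamma}(\cdot,0)$, and any linear relation among them, extend as well.

As $x\to\infty$, we have $\lambda_\Gamma\sim(2x)^\Gamma$, and $\lambda_\Gamma^{-1/4}(\lambda_\Gamma^{-1/4})''=O(x^{-2-\Gamma/2})$ is integrable. The Liouville–Green theorem [21, Ch. 6] therefore gives
$$
\varphi_{\lambda_\Gamma}(x,0)=A_\Gamma\lambda_\Gamma^{-1/4}\left[\cos\left(\int_1^x\sqrt{\lambda_\Gamma}+\alpha_\Gamma\right)+o(1)\right],\qquad A_\Gamma\ne0.
$$
Thus $\limsup_{x\to\infty} x^{\Gamma/4}|\varphi_{\lambda_\Gamma}(x,0)|$ is finite and positive. In a nontrivial linear combination, the term with the smallest $\Gamma$ cannot cancel. ∎

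### B. Two reaction zones

Let $\lambda_*,\eta_1,\eta_2\in C^1[0,1]$, with $\eta_1,\eta_2$ nonnegative and not identically zero. Suppose that $\eta_1=0$ on $[\frac12,1]$ and $\eta_2=0$ on $[0,\frac12]$. Define
$$
\lambda_{a,b}=\lambda_*+a\eta_1+b\eta_2,\qquad(a,b)\in Q=[0,1]^2.
$$
Write $\mu(a,b)=\mu(\lambda_{a,b})$, $\underline\mu=\mu(0,0)$ and $\bar\mu=\mu(1,1)$.

**Theorem 4** ***[one controller for a sample, exponentially many for the family].*** *Assume $\underline\mu>0$, and put $\beta=7^5$. There is a constant $C$, depending only on the family, such that the following hold for $D\ge1$.*

1. *Finitely many plants with distinct values of $a$ are independent. Thus any finite number of independent uniform samples from $Q$ almost surely have a common stabilizing compensator.*
2. *Every grid $\{a_1,a_2,a_3\}\times\{b,b'\}$ of six plants is dependent.*
3. *The subset of $Q$ spectrally stabilized by any one controller has area at most $CD^{\beta+1}e^{-\underline\mu D/2}$.*
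4. *The least number $\mathcal N(D)$ of controllers whose spectrally stabilized sets cover $Q$ satisfies*
$$
C^{-1}D^{-\beta-3}e^{\bar\mu D/2}\le\mathcal N(D)\le Ce^{2\bar\mu D}.
$$

*Proof.* **Part 1.** Suppose $\sum t_i\varphi_{\lambda_{a_i,b_i}}(\cdot,s)=0$. On an interval where $\eta_1>0$, repeatedly apply $\eta_1^{-1}(s-\partial_x^2-\lambda_*)$. This gives $\sum t_ia_i^j\varphi_{\lambda_{a_i,b_i}}=0$ there for every $j\ge0$. The Vandermonde matrix is invertible, so every $t_i$ vanishes.

**Part 2.** On $[0,\frac12]$, the function $\psi_{a,b}=\psi_{\lambda_{a,b}}$ does not depend on $b$. Denote it there by $\psi_a$. The Wronskian of $\psi_a$ and $\psi_{a'}$ at $x=\frac12$ is
$$
w(a,a';s)=(a-a')\int_0^{1/2}\eta_1\psi_a\psi_{a'}\,dx. \tag{10}
$$
Put $c_1=w(a_2,a_3)$, $c_2=w(a_3,a_1)$ and $c_3=w(a_1,a_2)$. The function $\sum c_i\psi_{a_i,b}$ has zero Cauchy data at $\frac12$. Its terms solve the same ODE on $[\frac12,1]$, so it vanishes there. On $[0,\frac12]$ it does not depend on $b$. Therefore
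$$
\sum_{i=1}^3c_i(\psi_{a_i,b}-\psi_{a_i,b'})=0. \tag{11}
$$
The integral in (10) is positive for large real $s$. Thus the six functions are dependent for these $s$. Every determinant $\det[\langle g_j,\varphi_{\lambda_i}\rangle]$ is entire, so they are dependent for all $s$.

**Part 3.** The maximum modulus over $E$ of the integral in (10) is positive and continuous in $(a,a')$. By compactness and Lemma 1,
$$
\sup_{\mathbb C_+}|w(a,a')|\le C,\qquad\max_E|w(a,a')|\ge c|a-a'|. \tag{12}
$$
If $e$ is the normalized principal eigenfunction, then $\partial_a\mu=\int\eta_1e^2$ and $\partial_b\mu=\int\eta_2e^2$. Both derivatives lie in an interval $[\kappa,C]$ with $\kappa>0$.

Fix a controller and $\mu_0\in[\underline\mu,\bar\mu]$. Let $\Sigma$ be the set of spectrally stabilized parameters with $\mu(a,b)\ge\mu_0$. It is closed by Hurwitz's theorem. Put
$$
\delta=D^{2\beta+1}e^{-\mu_0D}.
$$
We claim that, for $D$ above a threshold depending only on the family, $\Sigma$ contains no six-point grid whose leading eigenvalues are pairwise at least $\delta$ apart.

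For such a grid, $|a_i-a_j|\ge c\delta$. By (11) and (12), Proposition 3 applies after rescaling, with $K\le CD$. Label the resulting pair so that its leading eigenvalues satisfy $\mu_i>\mu_j$.

The function $m_{\lambda_{a,b}}(s)/(s-\mu(a,b))$ is continuous and nonzero on the compact set where $(a,b)\in Q$ and $\mu(a,b)\le s\le\bar\mu$. Hence (8) gives
$$
c\delta\le|m_i'(\mu_i)m_j(\mu_i)|\le CD^{2\beta}e^{-\mu_0D}=C\delta/D.
$$
This is impossible for large $D$, which proves the claim.

Let $A_{b,b'}=\{a:(a,b),(a,b')\in\Sigma\}$, and suppose $|b-b'|\ge\delta/\kappa$. Then $\mu(a,b)$ and $\mu(a,b')$ are at least $\delta$ apart. For fixed $a$, consider the $a'$ for which one of $\mu(a',b),\mu(a',b')$ is within $\delta$ of one of these two numbers. Such $a'$ form a set of measure at most $8\delta/\kappa$.

If $|A_{b,b'}|>16\delta/\kappa$, we could therefore choose $a_1,a_2,a_3$ successively and obtain a forbidden grid. So $|A_{b,b'}|\le16\delta/\kappa$. The remaining pairs $(b,b')$ have area at most $2\delta/\kappa$. By Cauchy–Schwarz,
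$$
|\Sigma|^2\le\int_0^1|\{b:(a,b)\in\Sigma\}|^2\,da=\iint|A_{b,b'}|\,db\,db'\le\frac{18\delta}\kappa.
$$
After enlarging $C$ to cover bounded $D$, we obtain
$$
|\Sigma|\le CD^{\beta+1}e^{-\mu_0D/2}. \tag{13}
$$
Part 3 is the case $\mu_0=\underline\mu$.

**Part 4.** The square $[1-1/D,1]^2$ has area $D^{-2}$. The minimum $\mu_0$ of $\mu$ on it is at least $\bar\mu-C/D$, so (13) gives the lower bound. The upper bound is proved in Appendix D. ∎

## VI. Concluding Remarks

If LTI dynamics are allowed in the controller, the learned operator of [1] can be replaced by a constant on every bounded segment and on every finite training set from its benchmark. At long delays this fails for certain sets of six plants. On a two-zone square, any stabilizing map from reactivities to LTI controllers must take exponentially many values. Stabilizing a training set therefore cannot, without a restriction on the controller class, certify performance on new plants.

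The compensators in Section III are obtained by approximation, and we do not estimate their order, overshoot or noise sensitivity. The lower bounds do not apply to nonlinear or time-varying controllers. We have not determined the smallest size of a dependent set, or whether the entire unperturbed Chebyshev curve has a common controller at every delay.

## Appendix A: Proof of Proposition 1

The method of steps gives a unique mild solution with continuous boundary input. Let $w$ be its backstepping transform, with boundary value
$$
\zeta(t)=v(0,t)-\langle k(1,\cdot),u(t)\rangle. \tag{14}
$$
Then $w(t)=e^{t\partial_x^2}w(0)+(\mathcal K*\zeta)(t)$, where
$$
\mathcal K(t)(x)=2\sum_{j\ge1}(-1)^{j+1}j\pi e^{-j^2\pi^2t}\sin(j\pi x).
$$
This kernel has Laplace transform $\psi_0$ and satisfies $\|\mathcal K(t)\|_{L^2}\le Ct^{-3/4}e^{-t}$.

Express $u$ through the inverse transformation, and $X$ by variation of constants in (5). Substitution in (14) gives a scalar Volterra equation $\zeta=\ell*\zeta+\zeta_0$. For small $\epsilon>0$,
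$$
e^{\epsilon t}\ell\in L^1(0,\infty),\qquad|\zeta_0(t)|\le Ce^{-\epsilon t}\Phi(0)^{1/2}.
$$
By (3),
$$
1-\hat\ell=1+\langle k(1,\cdot),\psi_\lambda\rangle-e^{-sD}\langle n,\psi_\lambda\rangle=\Delta_\lambda.
$$
This function tends to $1$ at infinity. After decreasing $\epsilon$, it has no zero in $\operatorname{Re}s\ge-\epsilon$.

The Paley–Wiener theorem [22, Ch. 2] states that an $L^1$ kernel whose Laplace transform omits $1$ on the closed right half-plane has an $L^1$ resolvent. Applying it to $e^{\epsilon t}\ell$ gives $|\zeta(t)|\le Ce^{-\epsilon t}\Phi(0)^{1/2}$. The same bound follows successively for $w,u,X$ and $\dot X$, and hence for $U$ and $\dot U$. The transport formula and the compatibility condition give it for $\|v\|_{H^1}$. ∎

## Appendix B: Proof of Theorem 2

Bernstein polynomials converge in $C^r$ uniformly on compact subsets of $C^r$. We may therefore assume that $\Lambda$ consists of polynomials of bounded degree.

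Apply Lemma 3 to $f=m$ and the closed ideal generated by $\mathcal M$. By (6), there is a finite sum
$$
N=\sum_{j=1}^\nu\sigma_j(\lambda)(s+1)^{-n_j}\langle g_j,\psi_\lambda\rangle
$$
such that $m-e^{-sD}N$ has no zeros. Here $\sigma_j\in C(\Lambda)$ and $g_j\in C_c^\infty(0,1)$ are real, and $n_j\ge r+2$.

We encode the coefficients $\sigma_j$ in the plant and recover them by demodulation. For large $\omega$, set
$$
\tilde\lambda=\lambda+\omega^{-r-1}\sum_j\sigma_j(\lambda)\cos(j\omega x),\qquad\xi_j=2\omega^{r+1}g_j\cos(j\omega x).
$$
Then $\|\tilde\lambda-\lambda\|_{C^r}=O(\omega^{-1})$. Write $\psi=\psi_\lambda$ and $\tilde\psi=\psi_{\tilde\lambda}$. Lemma 1 and the ODE give, for $\operatorname{Re}s\ge0$,
$$
\|\psi\|_{C^{r+2}}\le C|s+1|^{r+2},\qquad\|\tilde\psi-\psi\|_{C^2}\le C|s+1|\omega^{-r-1}.
$$
The ODE also gives
$$
\langle s\xi_j-\xi_j'',\tilde\psi\rangle
=\langle\xi_j\lambda,\psi\rangle+\langle\xi_j\lambda,\tilde\psi-\psi\rangle+\langle\xi_j(\tilde\lambda-\lambda),\tilde\psi\rangle.
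$$
Integrate the cosine by parts $r+2$ times in the first term and once in the second. Both terms are $O(\omega^{-1}|s+1|^{r+2})$.

In the third term, $2\cos(i\omega x)\cos(j\omega x)$ equals $\delta_{ij}$ plus cosines of frequency at least $\omega$. One integration by parts shows that this term equals $\sigma_j(\lambda)\langle g_j,\psi\rangle$, with an error of the same order. Consequently,
$$
\sum_j(s+1)^{-n_j}\langle s\xi_j-\xi_j'',\tilde\psi\rangle=N+O(\omega^{-1})
$$
uniformly in $\lambda$ and $s$.

Writing $s=(s+1)-1$ shows that the left side is realized by a compensator (5) that does not depend on $\lambda$. Also, $m_{\tilde\lambda}\to m_\lambda$ uniformly. For large $\omega$, its characteristic function is therefore zero-free for every $\tilde\lambda$. ∎

## Appendix C: Proof of Lemma 4

In this appendix, $\|A\|=\max_{|z|\le1/2}|A(z)|$. We begin with two standard estimates.

**Lemma 5** ***[propagation of smallness and minimum modulus].*** *Let $H\ge1$, $0<\delta\le\frac12$ and $Y=H/\delta$. Let $A_1,A_2$ be holomorphic in $\mathbb D$, with $\log|A_i(z)|\le H/(1-|z|)$.*

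1. *If $\|A_1\|\le e^{-M}$ with $M\ge0$, then $\log|A_1|\le4Y-M\delta/4$ on $|z|\le1-\delta/2$.*
2. *If $\|A_1\|,\|A_2\|\ge e^{-H}$, then there is $\rho\in[1-\delta,1-\delta/2]$ such that, on $|z|=\rho$,*
$$
|A_i'/A_i|\le CY^5,\qquad|A_i|\ge e^{-CY^5}\qquad(i=1,2),
$$
*where $C$ is absolute.*

*Proof.* Part 1 is the three-circles theorem for the radii $\frac12$, $1-\delta/2$ and $R=1-\delta/4$. The inner circle has weight at least $\delta/4$.

For part 2, let $A$ be either function. Then $h=4Y-\log|A|$ is nonnegative on $|z|\le R$, and $h(z_0)\le5Y$ for some $|z_0|\le\frac12$. Dividing out the Blaschke factors of the zeros $a$ with $|a|\le1-3\delta/8$ gives
$$
h=h_0+\sum_a\mathcal G(\cdot,a),\qquad\mathcal G(z,a)=\log\left|\frac{R^2-\bar az}{R(z-a)}\right|.
$$
Here $h_0$ is nonnegative and harmonic on $|z|<1-3\delta/8$.

Since $\mathcal G(z_0,a)\ge c\delta$, there are at most $CY/\delta\le CY^2$ such zeros. Harnack's inequality and its gradient form give $h_0+|\nabla h_0|\le CY/\delta^2\le CY^3$ on $|z|\le1-\delta/2$.

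Choose $\rho$ at distance at least $c\delta/Y^2\ge cY^{-3}$ from the moduli of these zeros, for both functions. Since $\mathcal G+|\nabla\mathcal G|\le4/|z-a|$, we get $h+|\nabla h|\le CY^5$ on $|z|=\rho$. Finally, $|\nabla h|=|A'/A|$. ∎

**Proof of Lemma 4.** We may assume that the $f_i$ are holomorphic and zero-free near the closed disc. To obtain the general case, apply this case to $f_i(\tau z)$ and $c_i(\tau z)$, with $2K$ in place of $K$. Then let $\tau\uparrow1$ along a sequence for which the pair is fixed.

Put $g_{ij}=f_i'/f_i-f_j'/f_j$. For $S\subset\{1,\dots,p\}$, let $W_S$ be the Wronskian of $(c_if_i)_{i\in S}$, with $W_\emptyset=1$. Define
$$
L_S=\frac{W_S}{\prod_{i\in S}f_i},\qquad K_S=\max\left\{1,\log\frac1{\|L_S\|}\right\}\in[1,\infty].
$$
For $|S|\ge2$, also define
$$
G_S=\max_{i,j\in S}|g_{ij}|,\qquad K_S^-=\max_{i\in S}K_{S\setminus i}.
$$

The function $L_S$ is unchanged when all $f_i$ are divided by one of them. It is therefore a universal polynomial in the $c_i$, the $g_{ij}$ with $i,j\in S$, and their derivatives. In particular, $L_{\{i\}}=c_i$.

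Jacobi's identity states that the Wronskian of $W_{S\setminus i}$ and $W_{S\setminus j}$ is $\pm W_{S\setminus\{i,j\}}W_S$. With $A=L_{S\setminus i}$ and $B=L_{S\setminus j}$ not identically zero, it becomes
$$
g_{ij}=\frac{A'}A-\frac{B'}B\pm\frac{L_{S\setminus\{i,j\}}L_S}{AB}. \tag{15}
$$

**Claim.** *Let $|S|\ge2$, $K_S^-<\infty$ and $\alpha\ge1$. If*
$$
G_S(z)\le C_0\left(\frac{K_S}{1-|z|}\right)^\alpha\quad\text{on }\mathbb D, \tag{16}
$$
*then*
$$
G_S(z)\le C_1\left(\frac{K_S^-}{1-|z|}\right)^{7\alpha}\quad\text{on }\mathbb D, \tag{17}
$$
*where $C_1$ depends only on $C_0,\alpha,p$.*

To prove the claim, set
$$
T=e+\sup_{\mathbb D}(1-|z|)^{7\alpha}G_S(z),
$$
which is finite by our initial reduction. Cauchy's estimates give $|L_{S'}(z)|\le C(T/(1-|z|))^C$ for every $S'\subset S$. Thus all these functions satisfy the growth hypothesis of Lemma 5 with
$$
H=K_S^-+C\log T.
$$
Moreover, $\|L_{S\setminus i}\|\ge e^{-H}$ for each $i\in S$.

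Fix $0<\delta\le\frac12$ and put $Y=H/\delta$. If $K_S>1$, then (15) and Lemma 5 give
$$
|g_{ij}|\le C_2Y^5+\exp(C_2Y^5-K_S\delta/4)
$$
on a circle of radius at least $1-\delta$, where $C_2\ge1$. Since $g_{ij}$ is holomorphic, the bound also holds inside that circle.

If $K_S\ge4C_2Y^6$, we conclude that $G_S\le C_2Y^5+1$ on $|z|\le1-\delta$. Otherwise, (16) gives $G_S\le C(Y^6/\delta)^\alpha$ there. In both cases,
$$
G_S\le C(H/\delta)^{7\alpha}\quad\text{on }|z|\le1-\delta.
$$
Taking $\delta=\min\{\frac12,1-|z|\}$ yields
$$
T\le C(K_S^-+\log T)^{7\alpha}.
$$
Any fixed power of $\log T$ is $o(T)$, so $T\le C(K_S^-)^{7\alpha}$. This proves the claim.

The relation $\sum c_if_i=0$ makes the full Wronskian vanish. Start with an inclusion-minimal set $S$ such that $L_S\equiv0$. It has at least two elements, and $K_{S'}$ is finite for every proper subset $S'$. Since $K_S=\infty$, (16) holds trivially with $C_0=\alpha=1$.

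Apply the claim, and choose $i$ with $K_{S\setminus i}=K_S^-$. If $|S|>2$, then (17) implies (16) for $S\setminus i$, with exponent $7\alpha$. Continue in this way. After at most $p-1$ applications, we obtain (17) for a two-element set. For that set $K_S^-\le K$, which proves the lemma. ∎

## Appendix D: Proof of the Upper Bound in Theorem 4

We use the exact delay-compensated backstepping law of [1], [2]. For $\lambda$ in the family, let $(\mu_j,e_j)$ be the Dirichlet eigenpairs, with $\|e_j\|_{L^2}=1$. Put $k_j=\langle k(1,\cdot),e_j\rangle$ and $b_j=-e_j'(1)$. The law has
$$
n=\sum_jk_je^{\mu_jD}e_j,\qquad d(s)=1-\sum_jk_jb_j\int_0^De^{(\mu_j-s)t}\,dt.
$$
Uniformly over $Q$, we have $\sum k_j^2\le C$, $|b_j|\le Cj$ and $\mu_j\le\min\{\bar\mu,C-j^2\pi^2\}$. Hence $|d|+\|n\|_{L^2}\le Ce^{\bar\mu D}$ on $\mathbb C_+$. Also, $d\to1$ as $\operatorname{Re}s\to\infty$, so $(d,n)$ is a controller.

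Green's formula gives $(s-\mu_j)\langle e_j,\psi_\lambda\rangle=b_jm_\lambda$. Substitution in (4), followed by (3), yields
$$
\Delta_\lambda=m_\lambda-\langle k(1,\cdot),\psi_\lambda\rangle=1.
$$
For the same controller and another plant $\tilde\lambda$ in the family, Lemma 1 gives
$$
|\Delta_{\tilde\lambda}-1|\le Ce^{\bar\mu D}\|\tilde\lambda-\lambda\|_\infty.
$$
The controllers designed at the nodes of a grid of mesh $ce^{-\bar\mu D}$ therefore cover $Q$. There are at most $Ce^{2\bar\mu D}$ of them. ∎
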